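# Smaller Memory, Fewer Rounds: The Cost of Simulating Streaming Algorithms in CONGEST

Claude

*Autonomous unpublished manuscript*

## Abstract

Abboud, Censor-Hillel, Khoury and Paz observed that the graph families behind their near-quadratic CONGEST lower bounds also give streaming lower bounds. This paper asks whether the models themselves are related: does a streaming algorithm with little memory always yield a fast distributed algorithm?

First, any algorithm that makes $R$ passes with $M$ bits of memory can be simulated in $O((nS)^{2/3})$ rounds, where $S=R(M+n\log n)\le n^2$. In particular, every semi-streaming algorithm with polylogarithmically many passes runs in $\tilde O(n^{4/3})$ rounds.

Second, the exponent is optimal. For all $1\le\mu<2$ and $\varepsilon>0$, there is a promise search problem on weighted graphs that has a randomized, non-uniform one-pass algorithm with $n^\mu$ bits of memory, yet requires $n^{2(1+\mu)/3-\varepsilon}$ rounds. For $\mu=1$, this super-linear bound is beyond the reach of the standard fixed-partition reductions from randomized communication complexity.

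Finally, there is no polynomial loss for deterministic one-pass algorithms that compute a graph parameter on all graphs. These can be simulated in $O(M+D\log n)$ rounds, where $D$ is the diameter.

## 1 Introduction

This paper compares two models in which no processor can afford to see a whole graph. In the CONGEST model [Pel00], the $n$ nodes exchange $O(\log n)$-bit messages with their neighbors in synchronous rounds. In the streaming model [FKM+05], one processor reads the edges in an adversarial order, makes $R$ passes, and remembers $M$ bits. The case $M=\tilde O(n)$ is called semi-streaming.

Abboud, Censor-Hillel, Khoury and Paz [ACKP19] proved that problems such as minimum vertex cover and 3-coloring need $\Omega(n^2/\log^2 n)$ rounds. They did so with graph families in which a small cut separates the inputs of two players, and they showed that the same families force $RM=\Omega(n^2)$. This connection concerns a proof technique, since both bounds descend from one two-party problem. It leaves open whether one model constrains the other. We therefore ask:

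> *How many CONGEST rounds are needed to do whatever a streaming algorithm can do?*

For semi-streaming algorithms, two answers suggest themselves. The obvious simulation carries the memory from node to node and takes about $n^2$ rounds, which is no better than collecting the graph. On the other hand, a streaming algorithm gives a protocol that sends only $O(RM)$ bits across any given cut. No cut is a bottleneck, so one might expect about $n$ rounds to suffice.

We show that the correct exponent is $4/3$.

### 1.1 Contributions

#### 1.1.1 A General Simulation

Our first result applies to decision and search problems, with or without a promise.

**Theorem 1.** *Suppose a problem has an $R$-pass streaming algorithm with $M$ bits of memory, and $S=R(M+n\log n)\le n^2$. Then it has a CONGEST algorithm with the same success probability that takes $O((nS)^{2/3})$ rounds. If the streaming algorithm is deterministic, so is the CONGEST algorithm.*

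The proof is short. It moves the edges to a small number of nodes and carries the memory only between those. Its contrapositive transfers lower bounds regardless of how they were proved.

**Corollary 1.** *If a problem requires $T$ rounds in CONGEST, then every streaming algorithm for it with the same success probability satisfies $R(M+n\log n)=\Omega(\min\{n^2,\,T^{3/2}/n\})$.*

Thus, a near-quadratic round lower bound always implies a near-quadratic lower bound on $R(M+n\log n)$.

#### 1.1.2 A Matching Lower Bound

Our main result is that no simulation achieves a better exponent, even for one pass.

**Theorem 2.** *For all constants $1\le\mu<2$ and $\varepsilon>0$, there is a promise search problem on graphs with polynomially bounded weights and diameter $O(\log n)$ such that, for all large $n$:*

1. *a randomized, non-uniform one-pass algorithm solves it with $n^\mu$ bits of memory, with high probability, for every edge order;*
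2. *every CONGEST algorithm that solves it with probability at least $2/3$ takes at least $n^{2(1+\mu)/3-\varepsilon}$ rounds.*

The problem is built for this purpose, and two of its components are chosen by the probabilistic method. The idea is to place large random tables at about $n^{1/3}$ sites (for $\mu=1$) and chase a pointer of about $n$ bits through them. Each step forces the whole pointer through a narrow cut, and different steps cannot overlap in time.

The difficulty is that a streaming algorithm cannot chase pointers, because the adversary may order and interleave the tables as it likes. We overcome this in two ways.

- We encode the tables so that *every* long enough stretch of the stream gives random access to a large collection of them.
- We let the solver choose which collection to use in each step. This freedom suffices to follow any stream, but it is too small to help a distributed algorithm.

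The lower bound comes from delay, not from the total traffic on any cut. It is shown in [ACKP19] that reductions with a fixed partition of the nodes, for two or more players, cannot give a super-linear bound for weighted all-pairs shortest paths. Theorem 2 shows that a barrier of this kind need not indicate a near-linear algorithm.

**Corollary 2.** *For the problem of Theorem 2 with $\mu=1$, a fixed-partition reduction from randomized communication complexity, with any number of players sharing a blackboard, cannot give a lower bound above $O(n/\log n)$ rounds. The problem nevertheless requires $n^{4/3-\varepsilon}$ rounds.*

#### 1.1.3 A Case With No Polynomial Loss

The loss disappears for deterministic one-pass algorithms when every graph has a unique correct answer.

**Theorem 3.** *Let $f$ be an isomorphism-invariant function defined on all weighted $n$-node graphs, connected or not. If a deterministic one-pass algorithm computes $f$ with $M$ bits of memory, then a deterministic CONGEST algorithm computes $f$ in $O(M+D\log n)$ rounds.*

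This combines a merging argument of Feldman et al. [FMS+10] with routing on a tree.

**Roadmap.** Section 2 fixes the models. Sections 3 and 4 prove Theorems 1 and 3. Section 5 constructs the hard problem and gives its streaming algorithm. Section 6 proves the distributed lower bound and Corollary 2.

### 1.2 Additional Related Work

**Simulating streams.** Linear sketches, such as those of [AGM12], can be summed along a spanning tree and so transfer to CONGEST almost for free. Levi and Medina [LM20] test isomorphism to a known graph in both models by fingerprinting. Censor-Hillel, Leitersdorf and Vulakh [CLV22] simulate a restricted class of streaming algorithms inside high-conductance clusters.

Feldman et al. [FMS+10] make deterministic one-pass algorithms for total symmetric functions mergeable. They also show that this fails for promise problems and for problems with several valid answers. Those separations concern one-way aggregation, whereas Theorem 2 allows arbitrary interaction. We know of no earlier subquadratic simulation for general streaming algorithms on general networks.

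**Distributed lower bounds.** Bachrach et al. [BCD+19] give further near-quadratic bounds and further limitations of two-party reductions. Efron, Grossman and Khoury [EGK20] use reductions with many players. Pointer chasing [NW93] was used for sublinear CONGEST bounds in [NDP11]. A hash chain that reads scattered input blocks was used against massively parallel algorithms, in the random oracle model, in [CHS20].

**Tools.** Our encoding combines local decoding of Reed–Muller codes [BF90] with the spreading of symbols along an expander, in the spirit of [AEL95]. Choosing table addresses by an expander follows Siegel [Sie04]. Removing advice by taking a high moment is a known method in time–space tradeoffs; see, e.g., [CGLQ20].

## 2 Preliminaries

Logarithms are in base 2, and $\tilde O$ hides polylogarithmic factors. Graphs have node identifiers $1,\dots,n$ and positive integer edge weights bounded by a fixed polynomial in $n$.

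**Problems.** A problem specifies a set of acceptable outputs for each graph. In a promise problem, every output is acceptable for graphs that violate the promise.

**The CONGEST model.** The network is the input graph, which is connected and has diameter $D$. Each node knows $n$, its identifier and the weights of its edges. Local computation is free, and at the end all nodes must hold the same acceptable output. We use two standard facts [Pel00]. A BFS tree can be built in $O(D)$ rounds, and $j$ messages can be pipelined up or down this tree in $O(j+D)$ rounds.

**The streaming model.** The weighted edges arrive in an order that is fixed before the algorithm tosses any coins and is the same in every pass. The algorithm keeps at most $M$ bits between consecutive edges, including any random bits it wishes to reuse. Its output is a function of its final memory. The update rule is arbitrary and may depend on $n$; this is what we mean by non-uniform. All three theorems refer to this model.

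## 3 Simulating a Streaming Algorithm

We first concentrate the input at a few nodes.

**Lemma 1.** *For every integer $1\le g\le n$, a deterministic algorithm selects $O((n/g)\log n)$ leaders and delivers the weighted adjacency list of each node to some leader, in $O(g^2+(n^2/g)\log n)$ rounds.*

*Proof.* Build a BFS tree. Call a node *heavy* if its degree is at least $g$, and *light* otherwise.

Let $U$ be the set of heavy nodes that have no leader as a neighbor. While $U\neq\emptyset$, make a node with the most neighbors in $U$ a leader. By averaging, it has at least $g|U|/n$ such neighbors. Hence there are $O((n/g)\log n)$ iterations, each taking $O(D)=O(n)$ rounds. All heavy nodes then send their lists to adjacent leaders in parallel, in $O(n)$ rounds.

For the light nodes, process the tree from the leaves up. The *load* of $v$ is the sum of the numbers reported by its children, plus $\deg(v)$ if $v$ is light. If the load is at least $g^2$, or $v$ is the root, then $v$ becomes a *tree leader* and reports $0$. Otherwise it reports its load.

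The loads of the tree leaders sum to at most $ng$, so there are at most $n/g+1$ of them. Each light node sends its list to the first tree leader on its path to the root, possibly itself. Fewer than $g^2$ list entries reach a tree leader through any one child, so pipelining takes $O(g^2+D)$ rounds. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $g=\lceil(nS)^{1/3}\rceil\le n$. Assign each edge to the leader that holds the list of its smaller endpoint.

To simulate a pass, send the memory along an Euler tour of the BFS tree as a train of $O(\lceil M/\log n\rceil)$ messages. On the tour's first visit to a leader, that leader waits for the entire train, runs the streaming algorithm on its assigned edges in sorted order, and sends on the updated memory. At all other visits, messages are forwarded immediately. A pass therefore takes $O(nM/g+n\log n)$ rounds. After the last pass, the root broadcasts the memory.

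This is an execution of the streaming algorithm on an edge order that depends only on the graph, so the success probability is preserved. The number of rounds is
$$O\big(g^2+(n^2/g)\log n+R(nM/g+n\log n)\big)=O(g^2+nS/g)=O\big((nS)^{2/3}\big).\qquad∎$$

## 4 Deterministic One-Pass Algorithms

Here the memory need not visit the nodes one after another, because summaries can be merged in parallel.

**Proof of Theorem 3.** Rename the nodes by their preorder numbers in a BFS tree. This takes $O(D)$ rounds and does not change $f$.

For a set $I$ of nodes, an *$I$-set* is a set of weighted edges, on distinct pairs, whose smaller endpoints lie in $I$. Let $E_I$ be the $I$-set consisting of all such edges of the input. For $I$-sets $X$ and $X'$, write $X\equiv_I X'$ if $f(X\cup Z)=f(X'\cup Z)$ for every $(V\setminus I)$-set $Z$. Let $\mathrm{mem}(X)$ be the memory after reading $X$ in sorted order. Two facts follow.

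1. If $\mathrm{mem}(X)=\mathrm{mem}(X')$, then $X\equiv_I X'$. Indeed, we may append $Z$ to both streams.
2. If $I,J$ are disjoint, $X\equiv_I X'$ and $Y\equiv_J Y'$, then $X\cup Y\equiv_{I\cup J}X'\cup Y'$. Indeed, we may replace one set at a time.

We merge dyadic intervals of nodes in $\lceil\log n\rceil$ phases. The invariant is that the first node of each current interval $I$ holds an $I$-set $X_I\equiv_I E_I$. Initially the intervals are single nodes and $X_I=E_I$.

To merge $I$ with the next interval $J$, the first node of $J$ sends $\mathrm{mem}(X_J)$ to the first node of $I$. The recipient finds any $J$-set that produces this memory and adds it to $X_I$. The two facts preserve the invariant.

The tree paths used in a phase lie in disjoint segments of the Euler tour. Each tree edge is thus on at most two of them, and a phase takes $O(M/\log n+D)$ rounds. At the end, the root holds $X_V$ with $f(X_V)=f(G)$ and broadcasts $\mathrm{mem}(X_V)$. ∎

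## 5 A Problem That Is Easy to Stream

Fix integer constants $h\ge2$ and $p>2h$, on which all hidden constants may depend. Let $q$ be a sufficiently large power of 2, and set
$$L=q^h,\qquad r=q^p,\qquad N=q^{h+p+2},\qquad k=\Big\lfloor\frac{L}{8hq}\Big\rfloor,\qquad t=40k.$$
There will be $L$ sites, a pointer of $4r$ bits, and $k$ steps. Note that $L^2=o(r)$.

### 5.1 The Table-Chasing Problem

**The fixed graph construction.** Take $L$ disjoint cliques, called *sites* and numbered $1,\dots,L$. Each has the smallest size that provides $N$ edges, and $N$ of its edges are designated as *slots*. Add a complete binary tree whose $i$-th leaf from the left is a node of site $i$.

Given $n$, choose $q$ as large as possible and attach all remaining nodes to the root. Identifiers are fixed, and all edges other than slots have weight 1. The diameter is $O(\log n)$, and
$$n=\Theta(L\sqrt N)=\Theta\big(q^{(3h+p+2)/2}\big).\tag{1}$$

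**The tables.** For each site $i$ and each *level* $\ell\in\{0,\dots,h-1\}$, the input contains a binary table $Y_{i,\ell}$ with $r/q^\ell$ rows and $L$ columns.

**Adding edge weights corresponding to the tables.** Fix a level $\ell$ and put $v=h+p+1-\ell$, so that a table has $q^{v-1}$ cells. Fix $H\subseteq\mathbb F_q$ of size $\lfloor q/(2v)\rfloor$. For large $q$ we have $|H|^v\ge q^{v-1}$, so we can identify the cells with distinct points of $H^v$.

Given a table, let $P$ be the polynomial of degree less than $|H|$ in each variable that equals the table on these points and vanishes on the rest of $H^v$. Its total degree is less than $q/2$.

View $\mathbb F_q$ as $\mathbb F_2^{\log q}$. The *codeword* of the table has the bit $\langle P(z),w\rangle$ at each *position* $(z,w)\in\mathbb F_q^v\times\mathbb F_q$. There are $q^{v+1}=N/q^\ell$ positions.

**Claim 1.** *Let $\kappa=10\lceil\log 2N\rceil$. For each level $\ell$, one can assign $\kappa$ positions to each of $N$ slots so that any $N/q^\ell$ slots together are assigned at least $9/10$ of the positions.*

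*Proof.* Let $c=N/q^\ell$, and assign positions independently and uniformly. A given set of $c$ slots avoids a given set of more than $c/10$ positions with probability less than $0.9^{\kappa c}<(2N)^{-c}$. There are at most $N^c2^c$ such pairs of sets. ∎

Fix these assignments. Each slot of site $i$ is thereby assigned $h\kappa=O(\log n)$ bits of the codewords of $Y_{i,0},\dots,Y_{i,h-1}$. Its weight is one plus the integer with these binary digits.

**Pointers.** A *group* of level $\ell$ is a set of $q^\ell$ sites, taken with their level-$\ell$ tables. It has exactly $r$ rows. A *pointer* is a string in $\{0,1\}^{4r}$.

**Claim 2.** *One can let every pointer address one cell in every row of every table so that, for every group and every $1\le j\le t$, any $j$ distinct pointers address at least $3rj/4$ distinct cells of the group.*

*Proof.* Choose all addresses independently and uniformly. Fix a group and $j$ pointers, and expose their $rj$ addresses one at a time. Each repeats an earlier cell with probability at most $t/L$, which is at most $2^{-28}$ for large $q$. The probability of more than $rj/4$ repetitions is therefore at most
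$$2^{rj}(2^{-28})^{rj/4}=2^{-6rj}.$$
There are at most $h2^L\cdot2^{4rj}\le2^{5rj}$ choices of the group and the pointers, and $\sum_{j\ge1}2^{-rj}<1$. ∎

Fix these addresses. A *pool* of level $\ell$ is a set of $4q^\ell$ sites, taken with their level-$\ell$ tables. It has $4r$ rows. A *schedule* is any sequence of $k$ pools, with repetitions allowed.

Given a schedule, let $x_0$ be the all-zero pointer. For $1\le d\le k$, let $x_d$ consist of the $4r$ bits that $x_{d-1}$ addresses in the $d$-th pool, listed in a fixed order of the rows.

**Definition 1 (Table chasing).** The input is promised to be the weighted graph above for some tables. An acceptable output is any schedule together with its final pointer $x_k$.

### 5.2 The Streaming Algorithm

**Lemma 2.** *Table chasing has a one-pass algorithm with $O(q^{p+3}\log^3 n)$ bits of memory that succeeds with probability $1-2^{-\Omega(k)}$ for every edge order.*

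Ignore all edges other than slots. Cut the stream into *stretches* of $4hqN$ consecutive slots. There are at least $2k$ complete stretches. The next claim finds a usable pool in each of them.

**Claim 3.** *For every stretch there is a level $\ell$ such that at least $4q^\ell$ sites each have at least $N/q^\ell$ slots in the stretch.*

*Proof.* Suppose not, and classify the sites by their number of slots in the stretch.

- At most three sites have all $N$ slots.
- For each $1\le\ell<h$, the sites with a count in $[N/q^\ell,N/q^{\ell-1})$ contribute less than $4q^\ell\cdot N/q^{\ell-1}=4qN$ in total.
- The remaining sites contribute less than $L\cdot N/q^{h-1}=qN$.

The total is less than $3N+4(h-1)qN+qN<4hqN$, a contradiction. ∎

**Proof of Lemma 2.** The algorithm keeps a partial schedule and its current pointer $x$, and tries to add one step per stretch.

**The algorithm.** At the start of a stretch, it draws $\tau=\lceil\log 40r\rceil$ fresh uniform directions $u\in\mathbb F_q^v$ for each level. In the codeword of each table, it *marks* all positions $(z+\lambda u,w)$ such that $z$ is a cell addressed by $x$, $u$ is a direction of that level, $\lambda\ne0$, and $w$ is arbitrary. The marks are determined by $x$ and the directions, so they need not be stored.

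During the stretch, the algorithm counts the slots of each site and stores every slot that is assigned a marked position. If it has to store more than
$$K=10\cdot4hqN\cdot h\kappa\cdot\tau/L=O(q^{p+3}\log^2n)$$
slots, it abandons the stretch.

At the end of the stretch, it uses the counters to select a pool as in Claim 3, by a fixed rule. If the stored slots determine all $4r$ bits addressed by $x$ in this pool, it appends the pool to the schedule and updates $x$. It then discards the stored slots. It stops after $k$ updates.

**Memory.** The stored slots take $O(K\log n)$ bits. The pointer, schedule, counters and directions take $O(r)$ bits.

**Correctness.** Every update is correct, so it remains to bound the probability that a stretch produces one. Condition on all earlier coins, which fixes $x$.

For $\lambda\neq0$, the point $z+\lambda u$ is uniform. A given level-$\ell$ position is thus marked with probability at most
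$$(r/q^\ell)\cdot q\tau/q^v=\tau/L.$$
The expected number of slots to be stored is at most $K/10$, so the stretch is abandoned with probability at most $1/10$.

The selected pool depends only on the edge order. Consider one of its tables, with polynomial $P$. By Claim 1, at least $9/10$ of its positions appear in the stretch. Call a point $z'$ *readable* if more than half of the positions $(z',w)$ appear. The corresponding vectors $w$ then span $\mathbb F_2^{\log q}$, so their bits determine $P(z')$. At most $1/5$ of the points are unreadable.

Fix an addressed cell $z$. By Markov's inequality, with probability at least $1/2$ over $u$, the point $z+\lambda u$ is readable for at least $3(q-1)/5\ge q/2$ nonzero values of $\lambda$. The polynomial $\lambda\mapsto P(z+\lambda u)$ has degree less than $q/2$, so these values determine $P(z)$. All the positions involved are marked. The probability that all $\tau$ directions fail for one of the $4r$ addressed cells is at most $4r2^{-\tau}\le1/10$.

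Each stretch therefore produces an update with probability at least $4/5$, whatever happened before. By a Chernoff bound, $2k$ stretches produce $k$ updates with probability $1-2^{-\Omega(k)}$. ∎

## 6 The Distributed Lower Bound

### 6.1 Table Chasing Requires Many Rounds

**Lemma 3.** *Every CONGEST algorithm that solves table chasing with probability at least $2/3$ takes $\Omega(kr/\log^2n)$ rounds.*

Let all table bits be independent and uniform. By averaging over the coins, it suffices to consider a deterministic algorithm. We bound its success probability for one fixed schedule, and then take a union bound over all schedules.

**Regions.** The *span* of a group $Q$ is the real interval from its smallest site number to its largest. Its *region* $J(Q)$ consists of all sites in the span, together with the inner tree nodes all of whose leaves belong to these sites. Groups with disjoint spans have disjoint regions.

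At most $2\log L$ edges leave a region, one for each maximal subtree that it contains. The messages that cross its boundary in one round can thus be described by $\beta=O(\log^2n)$ bits. Set
$$\Delta=\lfloor r/(4\beta)\rfloor.$$

**Views.** Let $U$ be a region or the complement of one. The *view* of $U$ at time $T$ consists of the tables of the sites in $U$ and all messages that crossed the boundary of $U$ in the first $T$ rounds. We use two standard properties of deterministic protocols.

- The view of $U$ determines the execution inside $U$ up to time $T$. Hence it determines the view at time $T$ of any region contained in $U$.
- The inputs that produce a given sequence of boundary messages form a *rectangle*: a product of a set of inside tables and a set of outside tables.

Fix a schedule. Split each pool, in increasing order of site numbers, into four groups, which we call its *quarters*. Their spans are disjoint.

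**Claim 4.** *One can choose a quarter $Q_d$ of the $d$-th pool, for each $d$, so that $J(Q_d)$ and $J(Q_{d+1})$ are disjoint for all $d<k$.*

*Proof.* Let $c_d$ be a real number strictly between the spans of the second and third quarters of pool $d$, and let $c_0=0$. We choose the quarters backwards, so that the span of $Q_d$ avoids $c_{d-1}$. This is clearly possible for $d=k$.

Given $Q_{d+1}$, its span lies on one side of $c_d$. The two quarters of pool $d$ on the other side have spans disjoint from it. At most one of these two spans contains $c_{d-1}$, so one of the two quarters can serve as $Q_d$. ∎

Write $J_d=J(Q_d)$. The main step shows that after $d\Delta$ rounds, the network outside $J_d$ still cannot guess $x_d$.

**Lemma 4.** *Let $1\le d\le k$. Consider any function that maps the view of $V\setminus J_d$ at time $d\Delta$, together with $x_0,\dots,x_{d-1}$, to a list of at most $2^{r/4}$ pointers. The list contains $x_d$ with probability at most $d(t+1)2^{-r/8}$.*

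*Proof.* We use induction on $d$. Let $Y_{\rm in}$ and $Y_{\rm out}$ be the tables inside and outside $J_d$. Let $\Pi$ be the messages that cross the boundary of $J_d$ in the first $(d-1)\Delta$ rounds. Let $F(x,Y_{\rm in})\in\{0,1\}^r$ be the bits that a pointer $x$ addresses in $Q_d$. Then $F(x_{d-1},Y_{\rm in})$ is a fixed substring of $x_d$.

**Removing the last $\Delta$ rounds.** There are at most $2^{\beta\Delta}\le2^{r/4}$ ways to extend $\Pi$ by $\Delta$ rounds. Take the union of the lists over all extensions, and keep only the substrings corresponding to $Q_d$. This gives a set $\Lambda\subseteq\{0,1\}^r$ with $|\Lambda|\le2^{r/2}$, determined by $Y_{\rm out}$, $\Pi$ and $x_0,\dots,x_{d-1}$. It suffices to bound the probability that
$$F(x_{d-1},Y_{\rm in})\in\Lambda.\tag{2}$$

For $d=1$, the set $\Lambda$ depends only on $Y_{\rm out}$, while $F(x_0,Y_{\rm in})$ is uniform and independent of it. The probability is at most $2^{-r/2}$. Assume from now on that $d\ge2$.

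**Conditioning.** Let $A$ consist of $\Pi$, the pointers $x_0,\dots,x_{d-2}$, and those bits of $x_{d-1}$ that are read inside $J_d$. It has four properties.

- (a) $A$ takes at most $2^{kr/4+4rk}\le2^{5rk}$ values.
- (b) Given $A$, the tables $Y_{\rm in}$ and $Y_{\rm out}$ are independent. Indeed, fixing $\Pi$ gives a rectangle, and fixing the rest of $A$ prescribes the contents of specified cells, which also gives a rectangle.
- (c) $A$ and $Y_{\rm out}$ determine $x_{d-1}$, and hence also $\Lambda$.
- (d) $A$ is determined by $x_0,\dots,x_{d-2}$ and the view of $J_d$ at time $(d-1)\Delta$. By Claim 4, the latter is determined by the view of $V\setminus J_{d-1}$ at that time.

Call a pointer $x$ *likely* for a value $\alpha$ of $A$ if $\Pr[x_{d-1}=x\mid A=\alpha]\ge2^{-r/4}$. At most $2^{r/4}$ pointers are likely for each $\alpha$. By (d), they form a list to which the induction hypothesis applies. Thus $x_{d-1}$ is likely for $A$ with probability at most $(d-1)(t+1)2^{-r/8}$.

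Let $\mathcal E$ be the event that (2) holds and $x_{d-1}$ is not likely for $A$. It remains to show that $\Pr[\mathcal E]\le(t+1)2^{-r/8}$.

**A moment bound.** Fix $\alpha$. By (c), drawing $Y_{\rm out}$ conditioned on $A=\alpha$ produces a pair $(x,\Lambda)$. For any value $y$ of the inside tables, define
$$\varphi_\alpha(y)=\Pr_{(x,\Lambda)}\big[x\text{ is not likely for }\alpha\text{, and }F(x,y)\in\Lambda\big].$$
By (b), $\Pr[\mathcal E]=\mathbb E[\varphi_A(Y_{\rm in})]$.

Now let $y$ be uniform, with no conditioning. Then $\mathbb E_y[\varphi_\alpha(y)^t]$ is the probability that $t$ independent pairs $(x^{(1)},\Lambda^{(1)}),\dots,(x^{(t)},\Lambda^{(t)})$ all satisfy the condition in the definition of $\varphi_\alpha$, for the same $y$.

Classify the outcomes by the set $B\subseteq\{1,\dots,t\}$ of indices at which a pointer occurs for the first time, and put $j=|B|$.

- Each index outside $B$ must repeat an earlier pointer that is not likely. For a given $B$, this has probability at most $(t2^{-r/4})^{t-j}$.
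- Fix the pairs. By Claim 2, the $j$ distinct pointers address at least $3rj/4$ cells of $Q_d$. Each of the at most $2^{rj/2}$ ways of choosing an element of $\Lambda^{(i)}$ for every $i\in B$ prescribes all these cells. Hence $y$ satisfies the conditions with probability at most $2^{rj/2-3rj/4}=2^{-rj/4}$.

Summing over $B$ gives
$$\mathbb E_y[\varphi_\alpha(y)^t]\le\sum_{j=0}^t\binom tj\,2^{-rj/4}\,(t2^{-r/4})^{t-j}=\big((t+1)2^{-r/4}\big)^t.$$

The tables $Y_{\rm in}$ are uniform, and $\varphi_A(Y_{\rm in})^t\le\sum_\alpha\varphi_\alpha(Y_{\rm in})^t$. By Jensen's inequality and (a),
$$\Pr[\mathcal E]^t\le\sum_\alpha\mathbb E_y[\varphi_\alpha(y)^t]\le2^{5rk}\big((t+1)2^{-r/4}\big)^t.$$
Since $t=40k$, taking $t$-th roots gives $\Pr[\mathcal E]\le(t+1)2^{-r/8}$. ∎

**Proof of Lemma 3.** Suppose the algorithm stops within $k\Delta$ rounds, and consider the pointer that the root of the binary tree outputs.

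For any fixed schedule, the root lies outside $J_k$, because the span of a quarter does not contain all sites. The root's pointer is therefore a function of the view of $V\setminus J_k$ at time $k\Delta$. By Lemma 4, it equals the final pointer of this schedule with probability at most $k(t+1)2^{-r/8}$.

There are at most $(h2^L)^k=2^{O(L^2)}$ schedules, and $L^2=o(r)$. So the probability that the root's pointer is the final pointer of any schedule at all is $2^{-\Omega(r)}$. An algorithm that succeeds with probability $2/3$ thus needs more than $k\Delta=\Omega(kr/\log^2n)$ rounds. ∎

**Proof of Theorem 2.** Take a large constant $h$, and set
$$p=\Big\lfloor\frac{3\mu h-6}{2-\mu}\Big\rfloor,\qquad\nu=\frac{3h+p+2}{2}.$$
Then $p\ge3h-6>2h$, and $n=\Theta(q^\nu)$ by (1).

The choice of $p$ gives $2p+8\le\mu(3h+p+2)$, that is, $p+4\le\mu\nu$. The algorithm of Lemma 2 therefore uses $o(q^{p+4})=o(n^\mu)$ bits. It succeeds with high probability because $k$ is polynomial in $n$.

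By Lemma 3, the number of rounds is
$$\Omega(q^{h+p-1}/\log^2n)=\Omega\big(n^{(h+p-1)/\nu}/\log^2n\big).$$
As $h\to\infty$, we have $p/h\to3\mu/(2-\mu)$, and so $(h+p-1)/\nu\to2(1+\mu)/3$. Choose $h$ so that this exponent exceeds $2(1+\mu)/3-\varepsilon$. ∎

### 6.2 Fixed-Partition Reductions Cannot Prove This Bound

In the framework of [ACKP19], the nodes are partitioned among $j\ge2$ players who share a blackboard. Each player's input affects only the edges inside its own part, and the set $C$ of edges between parts is fixed. Any acceptable output for the graph determines the value of a function $f$ of the inputs. The resulting lower bound is $\Omega(\mathrm{CC}^R(f)/(|C|\log n))$ rounds, where $\mathrm{CC}^R$ is randomized communication complexity.

**Proof of Corollary 2.** The players run the $n$-bit streaming algorithm of Theorem 2 in turn. Each feeds it the edges inside its own part and writes the memory on the blackboard. The first player also feeds it the edges of $C$. The final memory gives an acceptable output with high probability, so $\mathrm{CC}^R(f)=O(jn)$.

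The network is connected, so $|C|\ge j-1$. Hence $\mathrm{CC}^R(f)/(|C|\log n)=O(n/\log n)$. ∎

## 7 Discussion

We determined the exponent of the worst-case cost of turning a streaming algorithm into a CONGEST algorithm. It is $2(1+\mu)/3$ for memory $n^\mu$ with $1\le\mu<2$, and in particular $4/3$ in the semi-streaming regime. For many familiar problems, direct algorithms are faster than Theorem 1. The theorem's value is that it applies to every streaming algorithm, and Theorem 2 shows that this generality has a polynomial price.

The hard problem uses weights, a promise, randomness and the freedom to choose among many answers. Theorem 3 removes the loss for deterministic one-pass algorithms that compute a total graph parameter. The cases in between remain open. Is the exponent $4/3$ attained by a decision problem, by a problem on unweighted graphs, or by a deterministic algorithm with two passes?

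Finally, our lower bound adds up the delays incurred on many different cuts, none of which has to carry much information. It would be interesting to find a natural graph problem whose round complexity is super-linear for this reason.

## References

- [ACKP19] A. Abboud, K. Censor-Hillel, S. Khoury and A. Paz. Smaller cuts, higher lower bounds. arXiv:1901.01630, 2019.
- [AEL95] N. Alon, J. Edmonds and M. Luby. Linear time erasure codes with nearly optimal recovery. FOCS 1995.
- [AGM12] K. J. Ahn, S. Guha and A. McGregor. Analyzing graph structure via linear measurements. SODA 2012.
- [BCD+19] N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf and A. Paz. Hardness of distributed optimization. PODC 2019.
- [BF90] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. STACS 1990.
- [CGLQ20] K.-M. Chung, S. Guo, Q. Liu and L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS 2020.
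- [CHS20] K.-M. Chung, K.-Y. Ho and X. Sun. On the hardness of massively parallel computation. SPAA 2020.
- [CLV22] K. Censor-Hillel, D. Leitersdorf and D. Vulakh. Deterministic near-optimal distributed listing of cliques. PODC 2022.
- [EGK20] Y. Efron, O. Grossman and S. Khoury. Beyond Alice and Bob: Improved inapproximability for maximum independent set in CONGEST. PODC 2020.
- [FKM+05] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri and J. Zhang. On graph problems in a semi-streaming model. *Theoretical Computer Science*, 2005.
- [FMS+10] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina. On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 2010.
- [LM20] R. Levi and M. Medina. Distributed testing of graph isomorphism in the CONGEST model. arXiv:2003.00468, 2020.
- [NDP11] D. Nanongkai, A. Das Sarma and G. Pandurangan. A tight unconditional lower bound on distributed random walk computation. PODC 2011.
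- [NW93] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- [Pel00] D. Peleg. *Distributed Computing: A Locality-Sensitive Approach*. SIAM, 2000.
- [Sie04] A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing*, 2004.
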